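# Forgetful Fairness: Tight Memory Bounds for Welfare-Centric Policies from Every Start State

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Markov decision process with one reward, a single memoryless policy is optimal from every state. When $g$ beneficiaries are served according to a welfare function, the optimal policy depends on the start state. We ask how much the agent must remember about where it started. Fix $g\ge2$, and consider finite discounted MDPs with rewards and normalized values in $[0,1]^g$. We prove that each has a controller with $O(\varepsilon^{-(g-1)/2})$ memory states that, given a suitable lottery over its initial memory, matches any achievable value vector from any state to within $\varepsilon$ per beneficiary. This controller is $\varepsilon$-optimal for every monotone 1-Lipschitz welfare function. The constant depends only on $g$, and not on the horizon or the size of the MDP. The bound is tight for egalitarian welfare alone, in sufficiently large two-action MDPs with any discount factor $\gamma\ge\frac12$. If the memory is written only once, so that the agent draws from a portfolio of stationary policies, the tight bound is instead $\Theta(\varepsilon^{-(g-1)})$. Rewriting the memory thus saves half of its bits. The upper bound is an existence theorem, proved with a random hierarchy of weight vectors that all states share.

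**Keywords:** Fairness, Welfare, Vector-Valued MDPs, Finite-Memory Policies, Convex Approximation

## 1 Introduction

In welfare-centric reinforcement learning [Cousins et al., 2022, 2024], one agent serves $g$ beneficiaries, and a policy is judged by a welfare function of their expected discounted rewards. Cousins et al. observe that the best policy then depends on the start state, because an early advantage to one beneficiary must be offset later. Haviv [1996] noted a similar effect in constrained MDPs. The fair E³ learner accordingly outputs a separate policy for each state and welfare function that an adversary presents.

We ask what this dependence costs once the policy is running. *How much must a fair agent remember about where it started?* We measure this by the number of memory states in a single controller that is $\varepsilon$-optimal from every state. With scalar rewards, one memory state suffices. With several beneficiaries, standard arguments give three bounds.

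- **Remember the start state.** For a fixed welfare function, each start state has a stationary optimal policy [Altman, 1999], so $|\mathcal S|$ memory states suffice.
- **Remember a weight for each beneficiary.** The agent can act optimally for a weighted sum of the rewards [Roijers et al., 2013]. A grid of weight vectors gives $O(\varepsilon^{-(g-1)})$ memory states.
- **Remember a promised value vector.** This device goes back to Abreu et al. [1990], and Chen et al. [2013] use it to build finite-memory strategies. The achievable values at each state can be approximated to within $\eta$ by a polytope with $O(\eta^{-(g-1)/2})$ vertices [Dudley, 1974; Bronshtein and Ivanov, 1975]. However, the promise is rounded at every step, and the errors add up. The result is $O(((1-\gamma)\varepsilon)^{-(g-1)/2})$ memory states.

We know of no better bound than the minimum of these three. Work on small sets of Pareto-optimal or fair solutions [Diakonikolas and Yannakakis, 2008; Kim et al., 2025] treats a single trade-off curve or start state. In the work of Brázdil et al. [2014] and Alamdari et al. [2024], memory is needed because the objective is a long-run average or depends on the history.

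We show that the polytope bound holds with no dependence on the horizon. Up to a constant, serving every state of an arbitrary MDP takes no more memory than the worst-case number of vertices needed to approximate *one* convex set of value vectors.

Our controller carries a weight vector drawn from a hierarchy of finer and finer point sets. At each state, it trades its weights for coarser ones whenever that state cannot tell them apart. Weights never become finer, so each level of the hierarchy is paid for at most once. We borrow two ideas. The neighborhoods within which weights may move are analogues of Macbeath regions [Bárány and Larman, 1988], and Lemma 2 is an integral form of the primal–dual volume argument of Arya et al. [2022]. Letting all states share one random ranking of points is in the spirit of the least-element lists of Cohen [1997].

**Contributions**

1. We prove that every finite discounted MDP with rewards in $[0,1]^g$ has a controller with at most $C_g\,\varepsilon^{-(g-1)/2}$ memory states that approximates every achievable value vector from every state (Theorem 1). Its only randomness is the initial lottery.
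2. We prove lower bounds for any one welfare function that is nondegenerate in the sense of Definition 3, using two actions and any $\gamma\ge\frac12$ (Theorem 2).
3. For fixed $g$ and $\gamma\ge\frac12$, we conclude that the worst-case memory is $\Theta(\min\{|\mathcal S|,\varepsilon^{-(g-1)/2}\})$, and that it is $\Theta(\min\{|\mathcal S|,\varepsilon^{-(g-1)}\})$ if written only once. This holds for egalitarian welfare, nonuniform Gini welfare, and power means with $p<0$ (Corollary 1).

## 2 Illuminating Examples

Let $\mathcal M=\langle\mathcal S,\mathcal A,\mathbf R,\boldsymbol T,\gamma\rangle$ be a finite MDP with mean rewards $\mathbf R(s,a)\in[0,1]^g$, where $g\ge2$ and $\gamma<1$. We normalize values as
$$\mathbf V^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\mathbf R(s_t,a_t)\,\Big|\,s_0=s\Big].$$
Let $K_s\subseteq[0,1]^g$ be the set of values from $s$ of all randomized, history-dependent policies. It is compact and convex, and each of its points is attained by a stationary policy [Altman, 1999]. Throughout, $\varepsilon\in(0,1]$, and welfare functions are continuous.

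**Definition 1.** *A $k$-state controller has a memory $m\in\{1,\dots,k\}$. It draws its action as a function of $(s,m)$, and its next memory as a function of $(s,m,a,s')$. It is* write-once *if the memory never changes. A run begins by drawing $m$ from a lottery. The controller is*

1. $\varepsilon$-optimal *for $\mathcal W$ if, from every $s$, some lottery yields a value $\mathbf V$ with $\mathcal W(\mathbf V)\ge\max_{v\in K_s}\mathcal W(v)-\varepsilon$;*
2. $\varepsilon$-complete *if, for every $s$ and $v\in K_s$, some lottery yields a value $\mathbf V\ge v-\varepsilon\mathbf 1$.*

An $\varepsilon$-complete controller is $\lambda\varepsilon$-optimal for every monotone $\mathcal W$ that is $\lambda$-Lipschitz in the $\ell_\infty$ norm.

Put $d=g-1$. We parametrize weight vectors by $z\in\mathbb R^d$, allowing negative weights, and write
$$w(z)=\Big(z_1,\dots,z_d,\,1-\sum_iz_i\Big),\qquad \phi(v)=(v_1-v_g,\dots,v_d-v_g).$$
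Then $w(z)\cdot v=v_g+z\cdot\phi(v)$. The following examples show how precisely an agent needs to know $z$.

**Example 1 (Threshold Bandit).** *The bandit $(i,\theta)$, for $i\le d$ and $\theta\in[0,1]$, is an absorbing state with two arms. The selfish arm pays $1$ to beneficiary $i$ alone. The compromise arm pays $\theta$ to everyone.*

Under the weights $w(z)$, the arms are worth $z_i$ and $\theta$. Suppose that the selfish arm is pulled with expected discounted frequency $\alpha$. The weighted regret is then $|z_i-\theta|\,\mathrm{err}_z$, where $\mathrm{err}_z=1-\alpha$ if $z_i>\theta$, and $\mathrm{err}_z=\alpha$ otherwise. If $\theta$ lies strictly between $z_i$ and $z_i'$, then $\mathrm{err}_z+\mathrm{err}_{z'}=1$.

Now take a cube in $[0,1]^d$ with lowest corner $z^0$ and side $\sigma$. Fix an integer $n\ge1$, and put $\delta=\sigma/n$. We use the grid $Z=z^0+\delta\{0,\dots,n-1\}^d$ and the $dn$ bandits $(i,\,z^0_i+(l+\frac12)\delta)$ with $0\le l<n$. A *response* $\alpha$ specifies a frequency for each bandit. If, under the weights $z$, the bandit $(i,\theta)$ is entered with probability $\nu_z(i,\theta)$, then the regret of $\alpha$ is
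$$\mathrm{Reg}_z(\alpha)=\sum_{(i,\theta)}\nu_z(i,\theta)\,|z_i-\theta|\,\mathrm{err}_z(i,\theta).$$

**Example 2 (Hub).** *Each $z\in Z$ has its own start state. All of these lead to one hub state, which leads to a uniformly random bandit.*

Any two distinct $z,z'\in Z$ are separated by a threshold at distance at least $\delta/2$ from both. Hence every response satisfies
$$\mathrm{Reg}_z(\alpha)+\mathrm{Reg}_{z'}(\alpha)\ge\frac1{dn}\cdot\frac\delta2=\frac{\sigma}{2dn^2}.\tag{1}$$
To have regret $\varepsilon$, the agent must therefore carry $z$ through the hub to precision about $\sqrt\varepsilon$.

**Example 3 (Start-Dependent Draws).** *There is no hub. The start state of $z$ leads to the bandit $(i,\theta)$ with probability $\nu_z(i,\theta)=\delta^2/(10d(z_i-\theta)^2)$, and otherwise to an absorbing state with no reward.*

These probabilities sum to less than $1$, since $\sum_{l\in\mathbb Z}(l+\frac12)^{-2}=\pi^2<10$. If $|z_i-z_i'|=l\delta$ with $l\ge1$, then $l$ thresholds lie between $z_i$ and $z_i'$, each within $l\delta$ of both. Hence
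$$\mathrm{Reg}_z(\alpha)+\mathrm{Reg}_{z'}(\alpha)\ge l\cdot\frac{\delta^2}{10d\cdot l\delta}=\frac{\sigma}{10dn}.\tag{2}$$
A write-once memory must therefore hold $z$ to precision about $\varepsilon$. Yet two rewritable memory states give zero regret here. On entering a bandit, the agent stores the better arm and forgets everything else.

## 3 The Forgetful Controller

We now show that forgetting can be organized in any MDP, and that no MDP is harder than Example 2 by more than a constant factor. Put $N=\varepsilon^{-d/2}$. The letter $C$ denotes positive constants that depend only on $g$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm.

**Definition 2.** *For a nonempty compact convex $K\subseteq[0,1]^g$, let*
$$f_K(z)=\max_{v\in K}w(z)\cdot v,\qquad \ell_K(z,v)=f_K(z)-w(z)\cdot v.$$
*Put $F(z)=f_K(z)+|z|^2/2$, and let $F^*$ be its convex conjugate. Define $G(z,q)=F(z)+F^*(q)-z\cdot q\ge0$ and*
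$$D(z)=\{q:G(z,q)\le\varepsilon\}=\{q: F(y)\ge F(z)+q\cdot(y-z)-\varepsilon\ \text{ for all }y\}.$$
*The* cell *of $K$ at $z$ is $B_K(z)=\{u:\|u\|_z\le1\}$, where*
$$\|u\|_z=\varepsilon^{-1}\max_{q,q'\in D(z)}u\cdot(q-q').$$

We call $\ell_K(z,v)$ the *loss* of $v$ at $z$. Informally, the cell consists of changes of weight under which all nearly optimal values remain nearly tied.

For every $v\in K$ and every $y$, we have
$$F(y)\ge F(z)-\ell_K(z,v)+(z+\phi(v))\cdot(y-z)+|y-z|^2/2.$$
We will use three basic facts.

- **(F1)** If $v\in K$ and $\ell_K(z,v)\le\varepsilon$, then $z+\phi(v)\in D(z)$. This is immediate from the inequality.
- **(F2)** The set $D(z)$ contains a ball of radius $\sqrt{2\varepsilon}$, as we see by taking $v$ with zero loss. So $\|\cdot\|_z$ is a norm, and $B_K(z)$ lies in the Euclidean unit ball.
- **(F3)** For $z\in[-2,2]^d$, every $q\in D(z)$ has $|q|\le C$, as we see by taking $|y-z|=1$ in the definition of $D(z)$. So $B_K(z)$ contains a ball of radius $\varepsilon/C$.

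For $j\ge0$, let
$$Q_j=[-1-2^{-j},\,1+2^{-j}]^d,\qquad r_j=2^{-j-1}.$$
By (F2), if $j\ge1$ and $z\in Q_j$, then $z+r_jB_K(z)\subseteq Q_{j-1}$.

A *ladder* is a sequence of pairwise disjoint finite sets $X_j\subseteq Q_j$. The points of $X_j$ have *level* $j$. A point $z\in X_j$ is *essential* for $K$ if either $j=0$ or $z+r_jB_K(z)$ contains no point of $X_{j-1}$.

Lemma 3 will supply one ladder, together with a slight enlargement $\tilde K$ of each $K$, such that few points are essential for $\tilde K$. For each $z$, let $\pi_z$ be a deterministic stationary policy that is optimal from every state for the scalar reward $w(z)\cdot\mathbf R$.

**Algorithm 1** The Forgetful Controller

```
procedure Forget(s, z)
    while z is not essential for K̃_s do
        j ← level of z
        z ← the first point of X_{j-1} in z + r_j · B_{K̃_s}(z)
    return z

procedure Run(s, z)                  ▷ z is drawn from the initial lottery
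    loop
        z ← Forget(s, z)             ▷ z is now essential at s
        take the action π_z(s), and let s be the next state
```

The first lemma says that nearby points have similar cells.

**Lemma 1.** *If $\|z'-z\|_z\le\frac12$, then $\frac12\|\cdot\|_z\le\|\cdot\|_{z'}\le2\|\cdot\|_z$.*

*Proof.* Put $u=z'-z$. Choose subgradients $q_0$ and $q_0'$ of $F$ at $z$ and $z'$, so that $G(z,q_0)=G(z',q_0')=0$. For any $q$, convexity of $G(z,\cdot)$ gives $q_0+t(q-q_0)\in D(z)$, where $t=\varepsilon/\max\{\varepsilon,G(z,q)\}$. Hence
$$|u\cdot(q-q_0)|\le\tfrac12\max\{\varepsilon,G(z,q)\}.$$
The definition of $G$ also gives the identity
$$G(z',q)=G(z,q)+G(z',q_0)-u\cdot(q-q_0).$$
Since $G(z',q_0)\ge0$, it follows that $G(z,q)\le G(z',q)+\frac12\max\{\varepsilon,G(z,q)\}$. Thus $G(z,q)\le2\varepsilon$ for all $q\in D(z')$, and $G(z,q_0')\le\varepsilon/2$.

Taking $q=q_0'$ in the identity now gives $G(z',q_0)\le\varepsilon/2$. Applying the identity once more gives $G(z',q)\le2\varepsilon$ for all $q\in D(z)$.

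Finally, convexity shows that $\{q:G(z,q)\le2\varepsilon\}\subseteq q_0+2(D(z)-q_0)$, and likewise at $z'$. So each of $D(z)$ and $D(z')$ is at most twice as wide as the other in every direction. ∎

The second lemma says that small cells are rare. If $F$ is quadratic, then every cell has volume of order $1/N$, so the bound cannot be improved.

**Lemma 2.** *For every $K$, the volume $b(z)=\operatorname{vol}B_K(z)$ satisfies $\int_{Q_0}b(z)^{-2}\,dz\le CN^2$.*

*Proof.* We use two classical facts [see Schneider, 2014]. First, a convex body $D\subset\mathbb R^d$ with centroid $c$ satisfies $-(D-c)\subseteq d(D-c)$, and therefore $c+\frac1{d+1}(D-D)\subseteq D$. Second, by John's theorem, the volumes of a symmetric convex body and its polar have product at least $1/C$.

The body $D(z)$ depends continuously on $z$. Let $c(z)$ be its centroid, and put
$$H(z)=\frac{D(z)-D(z)}{2d+2},\qquad E(z)=c(z)+H(z).$$
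The first fact gives $E(z)+H(z)\subseteq D(z)$. Since $B_K(z)$ is $\varepsilon$ times the polar of $D(z)-D(z)$, the second fact gives
$$\operatorname{vol}E(z)\ge\frac{\varepsilon^d}{C\,b(z)}.\tag{3}$$

For each $q$, let $\Sigma(q)=\{y:G(y,q)\le\varepsilon\}$. This set has positive finite volume, because $G(\cdot,q)$ is continuous and coercive with minimum $0$.

Suppose that $q\in E(z)$. Then $z\in\Sigma(q)$. Moreover, $q+h\in D(z)$ for every $h\in H(z)$, so for all $y$,
$$G(y,q)\ge G(z,q)+\max_{h\in H(z)}h\cdot(y-z)-\varepsilon\ge\frac{\varepsilon\|y-z\|_z}{2d+2}-\varepsilon.$$
Hence $\Sigma(q)\subseteq z+(4d+4)B_K(z)$, and so $1/b(z)\le(4d+4)^d/\operatorname{vol}\Sigma(q)$. It follows that, for every $q$,
$$\int_{Q_0}\frac{\mathbb 1[q\in E(z)]}{b(z)}\,dz\le\int_{\Sigma(q)}\frac{(4d+4)^d}{\operatorname{vol}\Sigma(q)}\,dz=(4d+4)^d.$$
By (F3), the left side vanishes unless $|q|\le C$. Integrating over $q$ gives $\int_{Q_0}\operatorname{vol}E(z)/b(z)\,dz\le C$. The lemma now follows from (3), since $\varepsilon^{-d}=N^2$. ∎

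The MDP may have arbitrarily many states, so one ladder must work for all convex sets at once.

**Lemma 3.** *There are a ladder whose union is dense in $[-1,1]^d$ and a map $K\mapsto\tilde K$ on the nonempty compact convex subsets of $[0,1]^g$ such that, for every $K$:*

1. *$K\subseteq\tilde K$, and $f_{\tilde K}\le f_K+\varepsilon/2$ on $Q_0$;*
2. *at most $CN$ points of the ladder are essential for $\tilde K$.*

*Proof.* Put $\Gamma=2^{2d+1}$. Let the $X_j$ be independent Poisson processes on $Q_j$ with intensities $n_j=\Gamma^jN$. Almost surely they form a ladder whose union is dense in $[-1,1]^d$. We first fix a convex set $K$, write $B=B_K$, and bound an exponential moment of the number of its essential points.

*Step 1: covering one level.* Fix $j\ge1$, and put $\rho=r_j/9$. Choose a maximal family of points $z_i\in Q_j$ such that the sets $T_i=z_i+\rho B(z_i)$ are pairwise disjoint. These sets lie in $Q_{j-1}$, and there are finitely many of them by (F3).

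For any $z\in Q_j$, maximality implies that $z+\rho B(z)$ meets some $T_i$, say at $y$. Lemma 1 compares both $\|\cdot\|_z$ and $\|\cdot\|_{z_i}$ with $\|\cdot\|_y$, so these two norms agree to within a factor of $4$. The triangle inequality then gives
$$z\in z_i+5\rho B(z_i),\qquad T_i\subseteq z+9\rho B(z)=z+r_jB(z).$$
Call $T_i$ *empty* if it contains no point of $X_{j-1}$. Let $R_j$ count the points of $X_j$ in the union of the sets $z_i+5\rho B(z_i)$ over empty $T_i$. By the two inclusions, at most $R_j$ points of level $j$ are essential.

*Step 2: few sets are empty.* Put $m_i=n_{j-1}\operatorname{vol}T_i$ and $Y_j=\sum_im_i\mathbb 1[T_i\text{ is empty}]$. The sets $T_i$ are empty independently, with probabilities $e^{-m_i}$. Using $e^{-m/2}\le1/m$, we obtain
$$\ln\mathbb E\,e^{Y_j/2}\le\sum_i\ln\big(1+e^{-m_i/2}\big)\le\sum_i\frac1{m_i}.$$
By Lemma 1, $b(z_i)\ge2^{-d}b(y)$ for all $y\in T_i$. Together with Lemma 2, this gives
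$$\sum_i\frac1{m_i}=\sum_i\frac{\operatorname{vol}T_i}{n_{j-1}\rho^{2d}\,b(z_i)^2}\le\frac{4^d}{n_{j-1}\rho^{2d}}\int_{Q_0}\frac{dy}{b(y)^2}\le C\,2^{-j}N.$$
The last step uses $n_{j-1}\rho^{2d}\ge2^jN/C$.

*Step 3: combining the levels.* Put $R_0=|X_0|$ and $Y_0=N$. For every $j\ge0$, conditional on the lower levels, $Y_j$ is determined and $R_j$ is Poisson with mean at most $5^d\,\Gamma\,Y_j$.

Choose $\tau>0$ with $(e^{2\tau}-1)\,5^d\,\Gamma=\frac12$. Conditioning on one level at a time gives, for every $J$,
$$\mathbb E\exp\sum_{j\le J}\big(2\tau R_j-Y_j/2\big)\le1.$$
The $Y_j$ are independent, because $Y_j$ depends only on $X_{j-1}$. By Cauchy–Schwarz and Step 2,
$$\mathbb E\exp\Big(\tau\sum_{j\le J}R_j\Big)\le\prod_{j\le J}\big(\mathbb E\,e^{Y_j/2}\big)^{1/2}\le e^{CN}.$$
Let $J\to\infty$ and apply Markov's inequality. The probability that more than $tN$ points are essential for $K$ is at most $e^{(C-\tau t)N}$.

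*Step 4: all convex sets.* Bronshtein [1976] proved that, for $g\ge2$ and $\eta\le1$, the nonempty compact convex subsets of $[0,1]^g$ have an $\eta$-net in Hausdorff distance of size at most $\exp(C\eta^{-(g-1)/2})$.

Take $\eta$ to be a small constant multiple of $\varepsilon$. Replace each member of the net by its closed $\eta$-neighborhood within the cube. Since $w$ is bounded on $Q_0$, we obtain a family of at most $e^{CN}$ convex sets that contains, for every $K$, a set $\tilde K$ satisfying item 1. If $t$ is a sufficiently large constant, then a union bound over this family shows that item 2 holds with positive probability. ∎

The last lemma bounds the cost of moving down one level.

**Lemma 4.** *Let $z\in Q_0$ and $z'\in z+rB_{\tilde K}(z)$, where $0<r<\frac12$. Suppose that $v\in K$ satisfies $\ell_K(z',v)\le\beta$, and that $\beta+r\varepsilon\le\varepsilon/2$. Then $\ell_K(z,v)\le\beta+r\varepsilon$.*

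*Proof.* Put $u=z'-z$ and $\ell=\ell_K(z,v)$. Choose $v^*\in K$ with zero loss at $z$. Then
$$\ell=w(z')\cdot(v^*-v)+u\cdot(\phi(v)-\phi(v^*))\le\beta+u\cdot(\phi(v)-\phi(v^*)).$$
Let $t=\varepsilon/\max\{\varepsilon,2\ell\}$. Both $v^*$ and $v^*+t(v-v^*)$ lie in $K$ and have loss at most $\varepsilon/2$ at $z$. By item 1 of Lemma 3, their losses with respect to $\tilde K$ are at most $\varepsilon$.

Applying (F1) to $\tilde K$ gives $t\,u\cdot(\phi(v)-\phi(v^*))\le r\varepsilon$. Therefore
$$\ell\le\beta+r\max\{\varepsilon,2\ell\}.$$
If $\ell>\varepsilon/2$, this would give $(1-2r)\ell\le\beta\le(1-2r)\varepsilon/2$, which is a contradiction. So $\ell\le\varepsilon/2$, and the claim follows. ∎

**Theorem 1.** *For each $g\ge2$ there is a constant $C_g$ such that, for every $\varepsilon\in(0,1]$, every finite discounted MDP with rewards in $[0,1]^g$ has an $\varepsilon$-complete controller with at most $C_g\,\varepsilon^{-(g-1)/2}$ memory states. Its actions and memory updates are deterministic.*

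*Proof.* Run Algorithm 1 with the ladder of Lemma 3. Each call to `Forget` terminates, because the level decreases and all points of level $0$ are essential. When the agent acts at $s$, it holds one of the at most $CN$ points that are essential for $\tilde K_s$. Number these points separately at each state, and store the number. This defines a controller in the sense of Definition 1, with at most $CN$ memory states.

For any point $z$ of the ladder, let $U(s,z)\in K_s$ be the value of `Run(s, z)`. Write $\ell_s$ for $\ell_{K_s}$. We claim that, for all $s$ and all $z\in X_j$,
$$\ell_s(z,U(s,z))\le\beta_j,\qquad\text{where }\beta_j=\varepsilon\sum_{i=1}^jr_i\le\frac\varepsilon2.\tag{4}$$
We argue by induction on $j$. Fix $z\in X_j$, and let $s$ be a state at which this loss is largest.

Suppose that $z$ is essential for $\tilde K_s$, as it always is when $j=0$. The agent then takes the action $a=\pi_z(s)$ and arrives at the next state holding $z$. The Bellman equation for the reward $w(z)\cdot\mathbf R$ gives
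$$\ell_s(z,U(s,z))=\gamma\sum_{s'}\boldsymbol T(s'\mid s,a)\,\ell_{s'}(z,U(s',z))\le\gamma\,\ell_s(z,U(s,z)).$$
So the largest loss is zero.

Suppose instead that $z$ is not essential for $\tilde K_s$. Then $U(s,z)=U(s,z')$ for some $z'\in X_{j-1}$ in $z+r_jB_{\tilde K_s}(z)$. By induction, this vector has loss at most $\beta_{j-1}$ at $z'$. Lemma 4 bounds its loss at $z$ by $\beta_{j-1}+r_j\varepsilon=\beta_j$. This proves (4).

Now fix $s$. Each $U(s,z)$ is the value from $s$ of one of the memory states. Call these values $U_1,\dots,U_k$. By (4),
$$\max_m\,w(z)\cdot U_m\ge f_{K_s}(z)-\varepsilon$$
for all $z$ in the ladder. By density and continuity, the same holds on all of $[-1,1]^d$.

Consequently, for every $v\in K_s$ and every probability vector $w$, we have $\max_mw\cdot(U_m-v)\ge-\varepsilon$. The minimax theorem then gives a lottery over $m$ whose expected value is at least $v-\varepsilon\mathbf 1$. ∎

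## 4 Matching Lower Bounds

Utilitarian welfare needs no memory, so a lower bound requires an assumption on $\mathcal W$. We require that the marginal weights on the beneficiaries can vary in every direction.

**Definition 3.** *A welfare function $\mathcal W$ is* nondegenerate *if there are $\kappa>0$ and a cube in $[0,1]^d$ of side $\sigma>0$ with the following property. For each $z$ in the cube, there are $y_z\in[\frac14,\frac34]^g$ and $\kappa_z\ge\kappa$ such that*
$$\mathcal W(v)\le\mathcal W(y_z)+\kappa_z\,w(z)\cdot(v-y_z)\quad\text{for all }v\in[0,1]^g.$$

Two standard families are nondegenerate.

- A *Gini welfare function* is the minimum of $a\cdot v$ over all permutations $a$ of a fixed probability vector. Egalitarian welfare is a special case. If the vector is not uniform, then the convex hull of its permutations has nonempty interior in the simplex. Every $w(z)$ in that hull works, with $y_z=\frac12\mathbf 1$ and $\kappa_z=1$.
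- A *power mean* $(\frac1g\sum_iv_i^p)^{1/p}$ with $p<1$ is concave, where $p=0$ denotes the geometric mean. Its gradient at the point with coordinates $\frac12(g\,w_i(z))^{1/(p-1)}$ is a multiple $\kappa_zw(z)$ of the weights. For $w(z)$ near uniform, this point lies in $[\frac14,\frac34]^g$ and $\kappa_z\ge\frac12$.

**Theorem 2.** *Let $\mathcal W$ be nondegenerate. There is a constant $c>0$, depending only on $g$ and $\mathcal W$, such that the following hold for all $\gamma\in[\frac12,1)$, $\varepsilon\in(0,1]$ and $S\ge1$.*

1. *In some two-action MDP with at most $S$ states, every $\varepsilon$-optimal controller has at least $c\min\{S,\varepsilon^{-(g-1)/2}\}$ memory states.*
2. *In some two-action MDP with at most $S$ states, every $\varepsilon$-optimal write-once controller has at least $c\min\{S,\varepsilon^{-(g-1)}\}$ memory states.*

*Proof.* We use Example 2 for item 1 and Example 3 for item 2, with the cube from Definition 3. The hub pays nothing, and the two actions coincide outside the bandits.

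We first add an initial advantage that makes $w(z)$ the relevant weights at the start state $s_z$. The state $s_z$ pays a vector $o_z$. With probability $\frac34$, it leads to an absorbing state that also pays $o_z$. With probability $\frac14$, it proceeds as in the example. The MDP has at most $2n^d+dn+1\le(d+3)n^d$ states.

Let $v_z$ be the expected value of the next state in the latter case, when the agent always pulls the arm that is better under $w(z)$. Set
$$o_z=\frac{y_z-\gamma v_z/4}{1-\gamma/4}.$$
This lies in $[0,1]^g$ because $y_z\in[\frac14,\frac34]^g$. Pulling the better arms now yields exactly the value $y_z$ from $s_z$.

Let $\mathbf V$ be the value of an $\varepsilon$-optimal run from $s_z$. Then $\mathcal W(\mathbf V)\ge\mathcal W(y_z)-\varepsilon$, so Definition 3 gives
$$w(z)\cdot(y_z-\mathbf V)\le\varepsilon/\kappa.$$

Each memory state $m$ determines a response $\alpha_m$ that does not depend on $z$. In item 1, $m$ is the memory held at the hub. In item 2, it is the memory held throughout the run. The quantity $w(z)\cdot(y_z-\mathbf V)$ equals $\mathbb E_m\mathrm{Reg}_z(\alpha_m)$ times $\gamma^2/4$ in item 1, and times $\gamma/4$ in item 2. Both factors are at least $\frac1{16}$. So each $z\in Z$ has a memory state $m(z)$ with
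$$\mathrm{Reg}_z(\alpha_{m(z)})\le16\varepsilon/\kappa.$$

By (1), the $n^d$ states $m(z)$ are distinct in item 1 if $n^2<\kappa\sigma/(64d\varepsilon)$. By (2), they are distinct in item 2 if $n<\kappa\sigma/(320d\varepsilon)$. Take the largest $n$ that satisfies the relevant inequality and $(d+3)n^d\le S$. If no positive $n$ qualifies, the claim holds for small $c$, because every controller has at least one memory state. ∎

**Corollary 1.** *Fix $g\ge2$. Let $\mathcal W$ be egalitarian welfare, any other nonuniform Gini welfare function, or a power mean with $p<0$. For every $\gamma\in[\frac12,1)$, the number of memory states needed for $\varepsilon$-optimality, in the worst case over MDPs with at most $S$ states, is*
$$\Theta\big(\min\{S,\ \varepsilon^{-(g-1)/2}\}\big)\ \text{ in general,}\qquad\Theta\big(\min\{S,\ \varepsilon^{-(g-1)}\}\big)\ \text{ for write-once controllers.}$$
*The constants depend only on $g$ and $\mathcal W$.*

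*Proof.* The lower bounds are Theorem 2. For the upper bounds, storing the start state and following its stationary optimal policy takes $S$ write-once memory states.

These welfare functions are monotone and Lipschitz, with constant $1$ for Gini welfare and $g^{1/|p|}$ for power means. It therefore suffices to give complete controllers of the stated sizes. Theorem 1 does so in the general case.

For the write-once case, note that $\phi(v)\in[-1,1]^d$ for all $v\in[0,1]^g$. So, from every state, the value of $\pi_{z'}$ has loss at most $2\|z-z'\|_1$ at $z$. Store a point $z'$ from a grid of mesh $\varepsilon/(2d)$ in $[0,1]^d$, and follow $\pi_{z'}$. The minimax step in the proof of Theorem 1 shows that this controller is $\varepsilon$-complete. ∎

## 5 Discussion

Theorem 1 carries over to a learned model. Suppose that each estimated transition distribution is accurate to within $\xi$ in total variation, and each estimated reward to within $\zeta$ per beneficiary. Coupling the two MDPs shows that no policy's value changes by more than $\Delta=\zeta+\xi/(1-\gamma)$ in any coordinate. An $\varepsilon$-complete controller for the model is therefore $(\varepsilon+2\Delta)$-complete for the true MDP. Once a learner such as fair E³ has such a model, one controller can answer every later query with a monotone Lipschitz welfare function. The adversary's choices affect only the initial lottery.

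Our results have several limitations. We count the memory that changes during a run, and not the fixed action and update tables, which grow with $|\mathcal S|$. The constant $C_g$ is large, and we have not given an efficient construction of the controller. Welfare is evaluated on expected values, which include the initial lottery. Finally, power means with $0\le p<1$, including Nash welfare, are not Lipschitz near zero. Theorem 2 applies to them, but we have not proved a matching upper bound when values can be arbitrarily small.

**In Conclusion** Unlike an agent with a single reward, a fair agent must remember something about where it started. For a fixed number of beneficiaries and a fixed monotone Lipschitz welfare function, $\frac{g-1}2\log_2\frac1\varepsilon+O(1)$ bits suffice, whatever the horizon or the size of the MDP. Egalitarian welfare requires this many bits in the worst case. An agent that commits to a stationary policy at the start can require twice as many.
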